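\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the perturbation theorem for the cycle eigenvalues and eigenvectors of block-cyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Lierde, Chow and Delvenne justify their spectral clustering algorithm for block-cyclic graphs by a perturbation theorem for the extremal eigenvalues and eigenvectors of the transition matrix. We give a short, self-contained proof of this theorem. A diagonal change of basis reduces each cycle eigenvalue to the eigenvalue $1$, and one contraction in the maximum norm then produces the perturbed eigenvalue and eigenvector together. No result of matrix perturbation theory is invoked. The argument also gives more than the original statement: below an explicit threshold, the errors are linear in the relative weight of the appended edges, with no remainder term, and the eigenvectors are controlled entry by entry.\\

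\noindent\textbf{keywords:} Directed graph, cyclic graph, spectral clustering, transition matrix, eigenvalue perturbation.
\end{abstract}

\section{Introduction}
In some directed networks, the nodes fall into $k$ groups which the edges visit in a fixed cyclic order. The transition matrix of such a \textit{block-cycle} has the $k$-th roots of unity among its eigenvalues, with eigenvectors that are constant on each group. The Block-Cyclic Spectral clustering algorithm of Van Lierde, Chow and Delvenne \cite{VCD} uses these eigenvectors to find the groups. Since observed networks also contain edges that break the pattern, the method rests on the main theorem of \cite{VCD}, which bounds the displacement of the eigenvalues and eigenvectors when edges are appended.\footnote{Theorem numbers and comparisons refer to the arXiv version of \cite{VCD}.}

The proof in \cite{VCD} works in the Euclidean norm. It quotes the Perron--Frobenius theorem for periodic matrices and two perturbation theorems from \cite{StewartSun}, one for eigenvalues and one for eigenvectors. It then computes the left eigenvectors and their inner products with the right ones. Finally, it estimates the spectral norm of the perturbation through Gershgorin's theorem and several sums over in- and out-degrees.

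In this paper, we replace all of these steps by a direct argument in the maximum norm. In that norm, transition matrices and averages under the stationary distribution have norm $1$, and the size of the perturbation can be read from its row sums. The perturbed eigenvector is then the fixed point of an explicit contraction, and the Euclidean bound follows from the fixed point equation. Apart from elementary linear algebra and the stationary distribution, which appears in the statement, we use only the contraction mapping principle.

Section \ref{related} reviews earlier work and the origin of our tools. Section \ref{spectral} states the two theorems of \cite{VCD} and the sharper estimate that our argument yields, and section \ref{conclusion} concludes. Complete proofs are in the appendix.

\section{Related work}\label{related}
We first discuss results on cyclic graphs, and then the general techniques that we borrow.

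\subsection{Spectral detection of cyclic structure}
Theorems \ref{theoremCycle} and \ref{theoremPerturbation} below are theorems 1 and 2 of \cite{VCD}, a paper that builds on the thesis \cite{Thesis}. We know of no later proof of the second one. The closest other work is that of Klymko and Sanders \cite{KS}, who treat three blocks. They describe the unperturbed eigenvectors by a maximum modulus argument, and they bound the displacement of an eigenvalue in terms of the relative change in out-degrees, starting from a quoted first-order expansion. More recently, Vadhan and Zhang \cite{VZ} detect nearly periodic components through Cheeger-type inequalities. Their results concern Hermitian rotated Laplacians rather than the eigenpairs of the transition matrix.

\subsection{Perturbation of simple eigenvalues}
Each of our ingredients is classical. The diagonal similarity between a periodic matrix and its rotations, and the maximum modulus argument, belong to Perron--Frobenius theory as presented by Wielandt \cite{Wielandt}. Obtaining a perturbed eigenvector from a quadratic fixed point equation is the method of Stewart \cite{Stewart}; Fan, Wang and Zhong \cite{FWZ} adapt it to entrywise bounds for symmetric matrices. Kloeckner \cite{Kloeckner} gives explicit bounds for simple eigenvalues in arbitrary norms, with an example in the maximum norm. Row-sum norms and generalized inverses of $I-P$ are standard in the perturbation theory of stationary distributions \cite{Schweitzer,Meyer}. Our contribution is to combine these ideas so that the theorem of \cite{VCD} follows from a short calculation. None of the results just cited is assumed.

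\section{Spectral properties of block-cycles}\label{spectral}
Let $G=(V,E,W)$ be a directed graph on $V=\{1,\dots,n\}$, with weights $W_{ij}>0$ for $(i,j)\in E$ and $W_{ij}=0$ otherwise. Its degrees are $d_i^{out}=\sum_jW_{ij}$ and $d_j^{in}=\sum_iW_{ij}$. We assume that all out-degrees are positive, so that the transition matrix $P_{ij}=W_{ij}/d_i^{out}$ satisfies $P\one=\one$, where $\one$ is the all-ones vector. Matrix norms are the induced ones. In particular, $\|\cdot\|_\infty$ is the largest absolute row sum.

\begin{definition}[Block-cycle]
Let $k\geq2$, let $V_1,\dots,V_k$ be a partition of $V$, and put $V_{k+1}=V_1$. We call $G$ a block-cycle with these blocks if every edge leads from some $V_s$ to $V_{s+1}$ and $G$ has a directed cycle of length $k$.
\end{definition}

For $0\leq l\leq k-1$, the \textit{cycle eigenvalues} and \textit{cycle eigenvectors} are
\[
\lambda_l=e^{-2\pi\mathrm{i}l/k},\qquad u^l_j=\lambda_l^{\,s-1}\quad(j\in V_s).
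\]

\begin{theorem}\label{theoremCycle}
In a block-cycle, $Pu^l=\lambda_lu^l$ for every $l$. If the graph is strongly connected, then each $\lambda_l$ is algebraically simple, and the rest of the spectrum of $P$ lies in the open unit disc.
\end{theorem}

From now on, $G$ is a strongly connected block-cycle and $f$ is its stationary distribution: $f\geq0$, $f^TP=f^T$ and $\|f\|_1=1$. The Drazin inverse of a matrix $A$ is denoted by $A^{\#}$. When $0$ is a simple eigenvalue of $A$, this is the matrix that vanishes on the kernel of $A$ and inverts $A$ on its range.

Let $\hat G=(V,\hat E,\hat W)$ be obtained by appending weighted edges to $G$, so that $\hat W\geq W$ entrywise. Self-loops, which are excluded in \cite{VCD}, are allowed. Hats mark the degrees and the transition matrix of $\hat G$, and we set
\[
\sigma=\max_{(i,j)\in\hat E}\frac{\hat d_j^{in}}{\hat d_i^{out}},\qquad
\rho=\max_i\frac{\hat d_i^{out}-d_i^{out}}{d_i^{out}}.
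\]
The main theorem of \cite{VCD} is the following.

\begin{theorem}\label{theoremPerturbation}
For every $l$, the matrix $\hat P$ has an eigenvalue $\hat\lambda_l$ and an associated eigenvector $\hat u^l$ such that
\begin{align}
|\hat\lambda_l-\lambda_l|&\leq\sqrt{2n}\,\|f\|_2\,\sigma^{\frac12}\rho^{\frac12}+\mathcal O(\sigma\rho),\label{oldvalue}\\
\|\hat u^l-u^l\|_2&\leq\sqrt2\,\|(\lambda_lI-P)^{\#}\|_2\,\sigma^{\frac12}\rho^{\frac12}+\mathcal O(\sigma\rho).\label{oldvector}
\end{align}
\end{theorem}

The implied constant depends on $G$ but not on $\hat G$, as it does in \cite{VCD}, where it comes from expansions around the fixed matrix $P$. Our proof gives it explicitly. The proof in \cite{VCD} rescales $u^l$ to unit length, and we cover $u^l$ both with and without this rescaling. Theorem \ref{theoremPerturbation} is a consequence of the following sharper estimate.

\begin{theorem}\label{theoremLinear}
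Suppose that $t=8\rho\,\|(I-P)^{\#}\|_\infty<1$. For every $l$, the matrix $\hat P$ has an eigenvalue $\hat\lambda_l$ and an associated eigenvector $\hat u^l$ such that
\begin{align}
|\hat\lambda_l-\lambda_l|&\leq2\rho(1+t)\leq4\rho,\label{newvalue}\\
\|\hat u^l-u^l\|_\infty&\leq t,\label{newentry}\\
\|\hat u^l-u^l\|_2&\leq8\rho\,\|(\lambda_lI-P)^{\#}\|_2\,\|u^l\|_2.\label{newvector}
\end{align}
\end{theorem}

Three comments are in order. First, these bounds involve neither $\sigma$ nor $f$, and they are of order $\rho$ rather than $\rho^{1/2}$. As a result, the remainder terms in (\ref{oldvalue}) and (\ref{oldvector}) can be deleted when $\rho$ is below the threshold $\rho_0$ given in the appendix.

Second, the leading term $2\rho$ in (\ref{newvalue}) is optimal. Take the blocks $\{1,2\}$ and $\{3,4\}$, give weight $1/2$ to all eight edges between them, and append $(1,2)$, $(2,1)$, $(3,4)$ and $(4,3)$ with weight $\rho\leq1/2$. The eigenvalues of $\hat P$ are $1$, $\frac{\rho-1}{1+\rho}$ and, twice, $\frac{-\rho}{1+\rho}$. The nearest one to $\lambda_1=-1$ is at distance $\frac{2\rho}{1+\rho}$.

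Third, (\ref{newentry}) controls every node. Entries of $u^1$ from different blocks are at least $2\sin(\pi/k)$ apart. Hence, if $t<\frac12\sin(\pi/k)$, two nodes share a block exactly when their entries in $\hat u^1$ are less than $\sin(\pi/k)$ apart.

\section{Conclusion}\label{conclusion}
The perturbation theorem for block-cycles follows from one diagonal similarity, one row-sum estimate and one contraction. The same argument makes the bounds explicit, linear and entrywise. Like the original theorem, it locates an eigenpair near each cycle eigenpair, and it does not assert that these $k$ eigenvalues are the largest in modulus. An analogous estimate for the block-acyclic graphs that are studied empirically in \cite{VCD} would be a natural next step.

\section*{Appendix}
Fix $l$ and write $\lambda=\lambda_l$, $u=u^l$ and $U=\operatorname{diag}(u)$. Since $\lambda^k=1$, we have $u_j=\lambda u_i$ on every edge $(i,j)$ of $G$. Thus $PU=\lambda UP$, that is,
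\begin{equation}\label{rotation}
P=\lambda UPU^{-1}.
\end{equation}
The diagonal entries of $U$ have modulus $1$, so $U$ preserves both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

\subsection*{Existence of cycle eigenvalues}
\begin{proof}[Proof of theorem \ref{theoremCycle}]
Applying $PU=\lambda UP$ to $\one$ gives $Pu=\lambda u$.

Let $G$ be strongly connected, and let $Px=\zeta x$ with $|\zeta|\geq1$ and $\|x\|_\infty=1$. If $|x_i|=1$, then $\zeta x_i=\sum_jP_{ij}x_j$ is an average of points of the closed unit disc and has modulus at least $1$. This forces $x_j=\zeta x_i$ and $|x_j|=1$ for every out-neighbour $j$ of $i$. By strong connectivity, these relations spread to every edge. Following a cycle of length $k$ gives $\zeta^k=1$, so $\zeta$ is a cycle eigenvalue.

For $\zeta=1$, the same relations show that $x$ is constant. Moreover, no vector $w$ satisfies $Pw=w+\one$, since $P^mw=w+m\one$ would be unbounded while $\|P^m\|_\infty=1$. So $1$ is algebraically simple, and by (\ref{rotation}) so is $\lambda$.
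\end{proof}

\subsection*{Perturbation of cycle eigenvalues and eigenvectors}
\begin{proof}[Proof of theorem \ref{theoremLinear}]
Let $Z=(I-P)^{\#}$. As the eigenvalue $1$ is simple, $I-P$ has kernel $\mathbb C\one$ and range $\{v:f^Tv=0\}$. Therefore
\begin{equation}\label{drazin}
f^TZ=0,\qquad(I-P)Z=I-\one f^T.
\end{equation}

\textit{Step 1: reduction to the eigenvalue $1$.} By (\ref{rotation}),
\[
\hat P=\lambda U(P+R)U^{-1},\qquad\text{where }R=\lambda^{-1}U^{-1}(\hat P-P)U.
\]
Since $\hat W\geq W$ and $\hat d_i^{out}\leq(1+\rho)d_i^{out}$, the matrix $N=(1+\rho)\hat P-P$ is nonnegative, and its row sums equal $\rho$. Hence
\[
\|R\|_\infty=\|\hat P-P\|_\infty=\|N-\rho\hat P\|_\infty\leq2\rho.
\]

\textit{Step 2: the contraction.} On the ball $B=\{v\in\mathbb C^n:\|v\|_\infty\leq1\}$, define
\[
\mu(v)=f^TR(\one+v),\qquad F(v)=R(\one+v)-\mu(v)v.
\]
Since $\|f\|_1=1$, we have $|\mu(v)|\leq\|R(\one+v)\|_\infty\leq4\rho$, and so $\|F(v)\|_\infty\leq8\rho$. For $v,w\in B$, the difference
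\[
F(v)-F(w)=R(v-w)-\bigl(f^TR(v-w)\bigr)v-\mu(w)(v-w)
\]
has maximum norm at most $(2\rho+2\rho+4\rho)\|v-w\|_\infty$. As $t=8\rho\|Z\|_\infty<1$, the map $v\mapsto ZF(v)$ is a contraction of $B$ into itself. It has a fixed point $v=ZF(v)$, and $\|v\|_\infty\leq t$.

\textit{Step 3: the eigenpair.} Write $\mu=\mu(v)$. By (\ref{drazin}), $f^Tv=0$, so $f^TF(v)=\mu$ and
\[
(I-P)(\one+v)=(I-P)ZF(v)=F(v)-\mu\one=R(\one+v)-\mu(\one+v).
\]
In other words, $(P+R)(\one+v)=(1+\mu)(\one+v)$. By step 1, the nonzero vector $\hat u^l=U(\one+v)=u+Uv$ is an eigenvector of $\hat P$ for the eigenvalue $\hat\lambda_l=\lambda(1+\mu)$. The estimates $|\mu|\leq2\rho(1+t)$ and $\|v\|_\infty\leq t$ are (\ref{newvalue}) and (\ref{newentry}). Finally,
\[
\|v\|_2\leq\|Z\|_2\,\|F(v)\|_2\leq8\rho\sqrt n\,\|Z\|_2.
\]
This is (\ref{newvector}), because $\|u\|_2=\sqrt n$ and (\ref{rotation}) gives $(\lambda I-P)^{\#}=\lambda^{-1}UZU^{-1}$, which has the same norm as $Z$.
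\end{proof}

\begin{proof}[Proof of theorem \ref{theoremPerturbation}]
We have $\sqrt n\,\|f\|_2\geq\|f\|_1=1$. We also have $\sigma\geq1$, because
\[
n=\sum_{(i,j)\in\hat E}\frac{\hat W_{ij}}{\hat d_i^{out}}\leq\sigma\sum_{(i,j)\in\hat E}\frac{\hat W_{ij}}{\hat d_j^{in}}=\sigma n.
\]
Let $c\in\{1,\sqrt n\}$ be the Euclidean length to which $u^l$ is scaled. Inequality (\ref{newvector}) is unaffected when $u^l$ and $\hat u^l$ are rescaled together. Put
\[
\rho_0=\min\left\{\frac1{32c^2},\ \frac1{8\|Z\|_\infty}\right\}.
\]
If $\rho<\rho_0$, then theorem \ref{theoremLinear} applies and $4\rho\leq8c\rho\leq\sqrt{2\rho}\leq\sqrt{2\sigma\rho}$. Thus (\ref{newvalue}) and (\ref{newvector}) give (\ref{oldvalue}) and (\ref{oldvector}) with no remainder. If $\rho\geq\rho_0$, take the eigenvalue $1$ of $\hat P$ and a constant eigenvector of length $c$. Both errors are then at most $2c\leq(2c/\rho_0)\,\sigma\rho$. So the theorem holds for every $\hat G$, with implied constant $2c/\rho_0$.
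\end{proof}

\end{document}
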